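# On the Exact Capacity Requirement for End-to-End Deadline and Reliability Guarantees in Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Hou asked by what factor link capacities must grow for an online policy to deliver on time a fraction $1-1/\theta$ of what the offline optimum delivers. We answer this question exactly, in the limit of large capacities, for networks whose routes contain at most $L\ge2$ bottleneck (finite-capacity) links. The factor is $\ln(1+L(\theta-1))$ when $\theta$ exceeds an explicit threshold $\theta_L\sim\ln L$, and it is proportional to $1-1/\theta$ below the threshold. The lower bound holds for every policy that does not copy or code packets. Randomizing, holding, rerouting and dropping packets in flight therefore give no worst-case advantage. The same formula holds when $L$ counts all hops, provided that routes are fixed on arrival. For packet weights in $[1,W]$, again at large capacities, we find the exact requirement of policies that commit to a schedule on arrival. If accepted packets may be dropped, a factor $\ln L+\ln\theta$ suffices for arbitrary weights.

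## I. Introduction

Control loops, sensor alarms and other real-time services need almost all of their packets to cross a network on time. Their traffic is hard to predict, so operators install more capacity than a clairvoyant scheduler would need. Deng and Hou [1] asked how much more is necessary. Suppose that routes have at most $L$ links, that capacities are multiplied by $R$, and that we must deliver a fraction $1-1/\theta$ of the offline optimum of the original network. They showed that $R=\ln(1+L(\theta-1))$ suffices at large capacities, and that $R\ge\ln L+\ln\theta-\ln(L+2\theta-1)$ is necessary.

These bounds are far apart. For ten hops and 99% reliability they are 6.90 and 1.57. Their ratio tends to two when $L$ and $\theta$ grow in proportion, and it is unbounded when only one of them grows. There is also a reason to suspect the upper bound. The policy behind it reserves a complete schedule on arrival and never reconsiders, whereas routers can wait, change a route, or discard a packet that turns out to be in the way.

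We show that none of these abilities helps in the worst case, and we find the whole trade-off. Let $L\ge2$ bound the number of finite-capacity links on a route. Let $\kappa_L$ be the minimum of $s\,(1+L/(e^s-1))$ over $s\ge0$, attained at $s_L$. At large capacities, the smallest fraction of the optimum that an online policy loses in the worst case is exactly

$$
F(R)=\begin{cases}1-R/\kappa_L, & 0\le R\le s_L,\\[4pt] \dfrac{L}{e^R+L-1}, & R\ge s_L.\end{cases}\tag{1}
$$

Thus the first policy of [1] is exactly optimal for $R\ge s_L$, and a steeper version of it is optimal for smaller $R$. Formula (1) is also exact when $L$ counts all hops, as in [1], for policies that fix each route on arrival.

The main work is the lower bound. A policy that drops packets can decide which ones to keep after it has seen all arrivals, and one dropped packet may relieve several links. To prevent this, we let the price of each link follow a random walk. A packet is offered only routes on which the fluctuations of these walks cancel, except on a rare event. The offline schedule knows which event will occur, and so it can use each link when that link's price peaks.

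We then turn to weighted packets. For weights in $[1,W]$, we determine the exact requirement of policies that commit on arrival. It grows like $(1-1/\theta)\ln W$. Here dropping does help: it brings the requirement down to at most $\ln L+\ln\theta$, whatever the weights.

Section II discusses earlier work and Section III gives the model. Section IV presents a policy that attains (1). Section V proves the matching lower bound. Section VI treats weighted packets, and Section VII concludes.

## II. Related Work

Mao, Koksal and Shroff [2] proved that, without redundancy, the competitive ratio must grow logarithmically with the route length. Deng and Hou [1], and later Deng, Zhao and Hou [3], studied redundancy and matched this order. Gu, Liu and Shen [4] and Tsanikidis and Ghaderi [5] gave logarithmic guarantees for finite capacities and bounded weight ratios. Near-optimal policies exist for stochastic traffic [6]. Exponential link prices go back to Awerbuch, Azar and Plotkin [7], and their primal-dual analysis to Buchbinder and Naor [8]. Our Algorithm 1 only tunes the exponent of this method.

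When $R=1$, choosing schedules is a form of online matching in hypergraphs with $L$ offline vertices per edge. The optimal fractional ratio is $e/(e-1)$ for $L=1$ [9]. Borst, Kashaev and Koh [10] proved that it is $(e+1)/(e-1)$ for $L=2$, and Tröbst and Udwani [11] proved that it is $(1+o(1))\ln L$ for large $L$. These two works are the closest to ours, and (1) agrees with both. Their lower bounds assume irrevocable decisions and no redundancy.

For weighted requests that use one resource each, Ma and Simchi-Levi [12] found tight ratios for irrevocable decisions. Feldman *et al.* [13] introduced exponentially averaged prices for the case where requests may be discarded, and [11] extended this approach to hypergraphs. Section VI-B adapts it to redundancy.

Our lower bound borrows two ideas. The first is to hide the useful choices among decoys by means of a random index, as in streaming lower bounds for matching [14]. Assadi, Jiang and Xiang [15] showed along these lines that preemption does not beat the greedy algorithm for graph matching under edge arrivals, and their work suggested our use of opposite random walks. The second is the extremal coupling of Wang and Wang [16]. Through it, $\kappa_L$ turns out to be the constant that Vovk and Wang [17] found for merging $L$ p-values by their harmonic mean.

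## III. System Model

The network is a directed graph and time is slotted. Link $l$ carries up to $C_l$ packets per slot, and a transmission takes one slot. We allow $C_l=\infty$, and call $l$ a *bottleneck* if $C_l$ is finite. Let $C_{\min}=\min_l C_l$.

Packet $m$ has a source, a destination, an arrival slot, a deadline and a weight $v_m$. Until Section VI all weights equal 1. A *valid schedule* for $m$ is a route together with increasing transmission slots that meet the deadline. Let $V(m)$ be the set of valid schedules, and write $(l,t)\in k$ when schedule $k$ uses bottleneck $l$ in slot $t$.

Fix $L\ge2$. In an *$L$-bottleneck network*, every route has at most $L$ bottlenecks. In an *$L$-hop network*, every route has at most $L$ links and all capacities are finite. The second class, which is the one in [1], is contained in the first.

The benchmark $\Gamma_{opt}$ is the value of the following linear program.

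**Schedule:**
$$
\max\sum_{m,\,k\in V(m)}v_mX_{mk}\quad\text{s.t.}\quad\sum_kX_{mk}\le1,\quad\sum_{m,k:(l,t)\in k}X_{mk}\le C_l,\quad X\ge0.
$$

**Dual:**
$$
\min\ D=\sum_m\alpha_m+\sum_{l,t}C_l\beta_{lt}\quad\text{s.t.}\quad\alpha_m+\sum_{(l,t)\in k}\beta_{lt}\ge v_m\ \ (k\in V(m)),\quad\alpha,\beta\ge0.
$$

Only bottlenecks have variables $\beta_{lt}$. Every feasible dual solution has $D\ge\Gamma_{opt}$.

An online policy with redundancy $R>0$ may send $\lfloor RC_l\rfloor$ packets per slot on link $l$. It knows the network and may randomize, but it does not copy or code packets. We consider three nested classes.

- A *general* policy sees all arrivals up to and including the current slot, and then chooses that slot's transmissions.
- A *source-routed* policy must also fix the route of each packet before it sees the next packet. It may still drop the packet later.
- A *committed* policy either rejects each packet or fixes its whole schedule before it sees the next packet. It delivers every packet that it accepts.

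**Definition 1.** Fix a class of networks and a class of policies. A fraction $q$ is *attainable with redundancy $R$* if for every $\varepsilon>0$ there is a $C_0$ with the following property. Every network in the class with $C_{\min}\ge C_0$ has a policy whose expected delivered weight is at least $(q-\varepsilon)\Gamma_{opt}$ on every arrival sequence.

In the language of [1], this means $(R,1/q)$-competitive as $C_{\min}\to\infty$.

## IV. An Online Algorithm and Its Competitive Ratio

### A. Algorithm Description

Put
$$
B(s)=e^s+L-1,\qquad\psi(s)=\frac{sB(s)}{e^s-1},\qquad\psi(0)=L.
$$
The function $s/(e^s-1)$ is strictly convex, and hence so is $\psi$. Also $\psi'(0)=1-L/2\le0$ and $\psi(s)\to\infty$. So $\psi'$ has a unique zero $s_L\ge0$, and $\kappa_L=\psi(s_L)$. At $s=s_L$ we have
$$
Lse^s=(e^s-1)B(s),\qquad\kappa_L=\frac{B(s)^2}{Le^s}.\tag{2}
$$
This includes $L=2$, where $s_2=0$ and $\kappa_2=2$.

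**Algorithm 1.** Let $s=\max(R,s_L)$ and $b_l=\lfloor RC_l\rfloor$, which we assume is positive.

1. When $n$ packets are scheduled on $(l,t)$, set $\beta_{lt}=(e^{sn/b_l}-1)/(e^s-1)$.
2. When packet $m$ arrives, find a valid schedule of least cost $c=\sum_{(l,t)\in k}\beta_{lt}$.
3. If $c<1$, use that schedule and set $\alpha_m=1-c$. Otherwise reject $m$ and set $\alpha_m=0$.

Step 2 is the shortest-path computation described in [1].

### B. Competitive Ratio Analysis

We first record the shape of the curve (1).

**Lemma 1.** *$F$ is continuously differentiable, convex and strictly decreasing, and $F(x)\le L/B(x)$ for all $x\ge0$.*

*Proof.* We have $1-L/B(x)=x/\psi(x)\le x/\kappa_L$, with equality at $s_L$. This gives continuity and the inequality. The derivative of $L/B(x)$ is $-Le^x/B(x)^2$, which equals $-1/\kappa_L$ at $s_L$ by (2).

This derivative is increasing where $e^x\ge L-1$, so it remains to show that $e^{s_L}\ge L-1$. This is clear for $L=2$. For $L\ge3$ we have $s=s_L>0$. Substituting $s\ge2(e^s-1)/(e^s+1)$ in (2) gives $(e^s+1)B(s)\ge2Le^s$, that is, $(e^s-1)(e^s+1-L)\ge0$. ∎

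**Theorem 1.** *Algorithm 1 is a committed policy, and it attains the fraction $1-F(R)$ in $L$-bottleneck networks.*

*Proof.* A pair $(l,t)$ that holds $b_l$ packets has price 1 and is never used again, so capacities are respected. Prices never fall, so the final $(\alpha,\beta)$ is feasible for **Dual**.

Let $\gamma=\max_lC_l(e^{s/b_l}-1)$, over all bottlenecks. Then $\gamma\ge s/R\ge1$. Adding a packet to $(l,t)$ raises $C_l\beta_{lt}$ by at most $\gamma(\beta_{lt}+1/(e^s-1))$. Accepting a packet of cost $c<1$ therefore raises $D$ by at most
$$
1-c+\gamma c+\frac{\gamma L}{e^s-1}\le\frac{\gamma B(s)}{e^s-1}.
$$
A rejection leaves $D$ unchanged. As $C_{\min}\to\infty$ we have $\gamma\to s/R$, and the bound tends to $\psi(s)/R=1/(1-F(R))$. ∎

## V. A Matching Lower Bound for Competitive Ratio

We first express $F$ through a coupling of uniform random variables. We use the coupling to build random requests, each with a menu of permitted routes. Finally, we build networks in which sources, destinations and deadlines enforce these menus.

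### A. A Coupling of Uniform Variables

For $\lambda\ge0$, define
$$
M(\lambda)=\inf_{x\ge0}\,\bigl(F(x)+L\lambda x\bigr).\tag{3}
$$
We use the following theorem of Wang and Wang [16]. *If a distribution on $[a,b]$ has a monotone density and its mean lies in $[a+\frac{b-a}{L},\,b-\frac{b-a}{L}]$, then there are $L$ random variables with this distribution whose sum is constant.*

**Lemma 2.** *There are random variables $U_1,\dots,U_L$, each uniform on $(0,1)$, such that $Z=\sum_i1/U_i$ satisfies $\mathbb E\min(1,\lambda Z)=M(\lambda)$ for all $\lambda>0$.*

*Proof.* Write $s=s_L$, $B=B(s)$ and $f=-F'$. By Lemma 1, $f$ is a nonincreasing probability density on $[0,\infty)$. Draw $\xi$ from this density.

If $\xi>s$, choose an index $i$ uniformly. Set $U_i=1/B(\xi)$ and $U_j=1-(L-1)/B(\xi)$ for $j\ne i$. Then $Z=B(\xi)^2e^{-\xi}=L/f(\xi)$. This case has probability $L/B$. Given that it occurs, $1/B(\xi)=F(\xi)/L$ is uniform on $(0,1/B)$. So this case gives each coordinate density 1 on $(0,1/B)\cup(e^s/B,1)$.

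The case $\xi\le s$ has probability $(e^s-1)/B$, and occurs only if $L\ge3$. Here we make each $U_i$ uniform on $[1/B,e^s/B]$. Then $1/U_i$ has a decreasing density on $[a,b]=[Be^{-s},B]$, with mean $sB/(e^s-1)=\kappa_L$. By (2), this mean equals $a+(b-a)/L$. The cited theorem lets us couple the coordinates so that $Z=L\kappa_L=L/f(\xi)$.

Each $U_i$ is now uniform on $(0,1)$, and
$$
\mathbb E\min(1,\lambda Z)=\int_0^\infty\min(f(x),L\lambda)\,dx.
$$
Since $f$ is nonincreasing, this integral equals (3). ∎

### B. Random Requests with Menus

Let $\Lambda$ be a finite set of *labels*. In this subsection a *route* is a vector $a\in\Lambda^L$, and a *menu* is a set of routes. Given prices $Y(r)$ for the labels, write $Y(a)=\sum_iY(a_i)$.

**Lemma 3.** *Let $0<\lambda<1$ and $\varepsilon>0$. There exist a label set $\Lambda$, an arbitrarily large integer $C$, a random sequence $\omega=(\omega_1,\dots,\omega_T)$, prices $Y(r)\in[0,1]$ determined by $\omega$, and $P$ requests with the following properties. Request $p$ has a deterministic round $t_p\le T$, a deterministic number $y_p$, and a menu $K_p$ determined by $\omega_{<t_p}=(\omega_1,\dots,\omega_{t_p-1})$. Moreover:*

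1. *For every $\omega$, one can pick a route from each menu so that, for all $i$ and $r$, at most $C$ picked routes have $a_i=r$.*
2. *$C\sum_r\mathbb EY(r)\le(\lambda+\varepsilon)P$.*
3. *Every $a\in K_p$ satisfies*
$$
\mathbb E[Y(a)\mid\omega_{<t_p}]=y_p,\qquad\mathbb E[\min(1,Y(a))\mid\omega_{<t_p}]\ge\min(1,y_p)-\varepsilon.
$$
4. *For every $\tau\in(0,1]$, $\ \frac1P\sum_p\min(\tau,y_p)\ge\tau M(\lambda/\tau)-\varepsilon$.*

*Proof.* Take a small $\delta>0$, a large integer $N$, and an integer $J\ge\max(2,1/\varepsilon)$. Put $h_0=\lceil\lambda N\rceil<N$.

*Peaks.* Consider the walk on $\{0,\dots,N\}$ that starts at $h_0$, has steps uniform on $\{-1,0,1\}$, and stops at $0$ and at $N$. Its maximum, or *peak*, is at least $j$ with probability $h_0/j$, for $h_0\le j\le N$. Let $\mu$ be the law of the peak. Choose $T_0$ so that, for each $j$, the probability that the peak equals $j$ and is reached within $T_0$ steps is at least $(1-\delta)\mu(j)$. Take $T$ much larger than $T_0$.

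With $U$ from Lemma 2, let $\pi$ be the law of the vector $h$ given by $h_i=\min(N,\lfloor h_0/U_i\rfloor)$. Every marginal of $\pi$ is $\mu$. For $\tau\le1$,
$$
\min\Bigl(\tau,\sum_ih_i/N\Bigr)\ge\min(\tau,\lambda Z)-L/N.\tag{4}
$$
Choose rational numbers $\pi'(h)$ with $(1-2\delta)\pi(h)\le\pi'(h)\le(1-\delta)\pi(h)$.

*Labels and prices.* Let the $\omega_t=(j_t,\sigma_t)$ be independent and uniform on $\{1,\dots,J\}\times\{1,2,3\}$. A *history of round $t$* is a possible value of $(\omega_{<t},j_t)$. A *table* assigns to every history of every round a bijection from $\{1,2,3\}$ to $\{-1,0,1\}$. Let $n_0$ be the number of tables. A label is a pair $r=(b,z)$, where $b\in\{1,\dots,T\}$ is its starting round and $z$ is a table.

The *height* of $r$ is $H_t(r)=h_0$ for $t<b$. For $t\ge b$ the height stays fixed if it is $0$ or $N$, and otherwise
$$
H_t(r)=H_{t-1}(r)+z(\omega_{<t},j_t)(\sigma_t).
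$$
Set $Y(r)=H_T(r)/N$. For a fixed label and random $\omega$, the height is a martingale. For fixed $\omega$ and $b$ and a uniformly random table, it is the walk above, started at time $b-1$.

*Requests.* In each round $t$ with $T_0<t\le T$, and for each $h$, issue $Cn_0\pi'(h)$ requests with $y_p=\sum_ih_i/N$. Their menu consists of all routes $a$ such that $H_{t-1}(a_i)=h_i$ for every $i$ and
$$
\mathbb E[\min(1,Y(a))\mid\omega_{<t}]\ge(1-1/J)\min(1,y_p).\tag{5}
$$

Property 3 follows from this definition and the martingale property. Next, $C\sum_r\mathbb EY(r)=Cn_0Th_0/N$, while $P\ge(1-2\delta)Cn_0(T-T_0)$. By (4) and Lemma 2, the average in property 4 is at least $\tau M(\lambda/\tau)-L/N-2\delta$. So properties 2 and 4 hold when $\delta$ is small and $N$ and $T$ are large.

*The offline choice.* It remains to prove property 1. Fix an outcome $\omega^*$, with components $(j_t^*,\sigma_t^*)$. Let $\Lambda(t,j)$ be the set of labels $(b,z)$ whose largest height over times $b-1,\dots,T$ under $\omega^*$ equals $j$ and is first reached in this range at time $t-1$. These sets are disjoint. Summing over the starting rounds $b\le t$ gives
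$$
|\Lambda(t,j)|\ge(1-\delta)n_0\mu(j)\qquad(T_0<t\le T).\tag{6}
$$

Fix such a $t$ and a vector $h$ with $\pi(h)>0$. We construct a random route $a$ that always lies in the corresponding menu, and in which each $a_i$ is uniform on $\Lambda(t,h_i)$.

Call a history a *decoy* if it begins with $(\omega^*_{<t},j)$ for some $j\ne j_t^*$. Membership in $\Lambda(t,h_i)$ does not depend on the table entries at decoys. Draw the $a_i$ independently and uniformly from the sets $\Lambda(t,h_i)$, and erase their entries at all decoys. Then refill these entries, one decoy at a time, in order of rounds.

When a decoy is reached, the heights of the $L$ labels along that history are already determined. Call $i$ *active* if its height is strictly between $0$ and $N$. If at least two indices are active, divide them into pairs and at most one triple. For each group draw a fresh uniform bijection $\zeta$. Give a pair the entries $\zeta$ and $-\zeta$, and give a triple the three cyclic shifts of $\zeta$. Every index outside these groups receives a fresh uniform bijection.

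Each single entry is uniform given everything chosen before that decoy. Hence each $a_i$ is still uniform on $\Lambda(t,h_i)$.

Now fix the resulting route. Consider a random $\omega$ with $\omega_{<t}=\omega^*_{<t}$ and $j_t\ne j_t^*$. From round $t$ on it meets only decoys, and all $L$ labels have started. The process $\min(N,\sum_iH_u(a_i))$, for $u\ge t-1$, is then a martingale:

- If no index is active, or at least two are, the steps sum to zero.
- If one index is active and another label has height $N$, the process stays at $N$.
- If one index is active and all other heights are $0$, the process takes one fair step inside $[0,N]$.

The event $j_t\ne j_t^*$ has probability $1-1/J$. So (5) holds and $a$ is in the menu.

Spread the requests of type $(t,h)$ over routes according to the law of $a$. In coordinate $i$, a label in $\Lambda(t,j)$ is used only in round $t$. By (6), its load is
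$$
\sum_{h:\,h_i=j}\frac{Cn_0\pi'(h)}{|\Lambda(t,j)|}\le C.
$$
Over all $\omega^*$, only finitely many probabilities occur. They are rational and do not depend on $C$. So all the numbers of requests involved are integers whenever $C$ is a multiple of a suitable constant. ∎

### C. Networks that Enforce the Menus

**Lemma 4.** *Given the requests of Lemma 3, there is a network, independent of $\omega$, in which each request is represented by the same number $Q$ of packets and the following hold.*

- *The bottlenecks form $L$ layers. Each has a label and capacity at least $C$. In each layer, the links with a given label have total capacity $QC$.*
- *The valid schedules of a packet correspond, through their labels, one-to-one to the routes in its menu. All valid schedules cross layer $i$ in the same slot.*
- *For every $\omega$, an offline schedule without redundancy delivers at least $(1-\varepsilon)QP$ packets.*

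*The network can be chosen in either of two ways.*

*(a) It is an $L$-bottleneck network, and every general policy must choose the routes for request $p$ knowing only $\omega_{<t_p}$.*

*(b) It is an $L$-hop network, and the same is true of every source-routed policy.*

*Proof.* Identify $\Lambda$ with $\mathbb Z_\nu$. Let $A=\mathbb Z_\nu^L$, with unit vectors $e_1,\dots,e_L$.

(a) Take nodes $(c,i,g)$ for $c,g\in A$ and $0\le i\le L$. For each $r\in\mathbb Z_\nu$, join $(c,i-1,g)$ to $(c,i,g+re_i)$ by a link with label $r$ and capacity $C$. This gives one butterfly network for each $c$. The only path from $(c,0,g)$ to $(c,L,g+a)$ has labels $a_1,\dots,a_L$.

For each round $t$, menu $K$ and pair $(c,g)$, add a source and a destination. For each $a\in K$, add a private chain of $T+1-t$ links from this source to $(c+a,0,g)$, and one link from $(c+a,L,g+a)$ to this destination. All added links have infinite capacity.

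A request of round $t$ with menu $K$ becomes $Q=|A|^2$ packets, one for each $(c,g)$. They arrive in slot $t$ and are due at the end of slot $T+L+1$, so they have no slack. A packet must enter a chain in slot $t$. Different chains lead to different butterflies, so this choice fixes its whole schedule. The arrivals up to slot $t$ depend only on $\omega_{<t}$.

If the $Q$ packets all take route $a$, they use each layer-$i$ link with label $a_i$ exactly once. By property 1 of Lemma 3, an offline schedule delivers every packet.

(b) We may no longer add links at the two ends, so the last layer must select the menu. Define a *front* with nodes $(i,g)$, for $0\le i\le L-1$ and $g\in A$. Its first layer joins $(0,g)$ to $(1,g+re_1+ue_L)$ with label $r$, for all $r,u\in\mathbb Z_\nu$. For $2\le i\le L-1$, layer $i$ joins $(i-1,g)$ to $(i,g+re_i)$ with label $r$. Input $g$ has exactly one path to output $g+a$, and its labels are $a_1,\dots,a_{L-1}$.

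Let $E$ be a large integer. For each axis-parallel line of the grid $A^E$, take a copy of the front whose outputs are the points of that line, indexed by the free coordinate. The set $\mathcal D$ of destinations consists of all maps $d:A^E\to\mathbb Z_\nu\cup\{\bot\}$. A grid point $x$ has a link to $d$, with label $d(x)$, whenever $d(x)\ne\bot$.

A request with menu $K$ is represented as follows. For each front, input $g$ and $u\in\mathbb Z_\nu$, send one packet from that input to every $d$ that satisfies, on the line of that front,
$$
d(g+a+ue_L)=\begin{cases}a_L,&a\in K,\\ \bot,&a\notin K.\end{cases}\tag{7}
$$
The paths of such a packet correspond exactly to the routes in $K$. All packets arrive in slot 1, in order of rounds, and are due at the end of slot $L$. Put $p_0=(\nu+1)^{-|A|}$. Condition (7) holds for $p_0|\mathcal D|$ destinations, so $Q=E|A|^E\nu p_0|\mathcal D|$ for every menu.

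Suppose the $Q$ packets all take route $a$. For $i<L$, they load the layer-$i$ links with label $a_i$ equally. The load is $p_0|\mathcal D|$ in layer 1 and $\nu p_0|\mathcal D|$ in the other layers. Give every link of the layer $C$ times this load as its capacity.

Now take a uniformly random last-layer link $(x,d)$ with label $a_L$. Each of the $E$ lines through $x$ contributes $\nu$ packets if $d$ takes prescribed values at the other $|A|-1$ points of that line, and none otherwise. These lines meet only at $x$. So the load is $\nu$ times a binomial variable with parameters $E$ and $p_1=(\nu+1)p_0$. Choose $E$ so that the mean $\nu Ep_1$ is an integer, and give each last-layer link capacity $C\nu Ep_1$. In every layer, each label now has total capacity $QC$.

The offline schedule follows property 1 of Lemma 3. For each request, it discards the packets in excess of $\nu Ep_1$ on each last-layer link. The fraction discarded is at most the standard deviation of the load divided by its mean. This is at most $(Ep_1)^{-1/2}$, which is below $\varepsilon$ for large $E$. ∎

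### D. The Exact Requirement

**Theorem 2.** *Let $L\ge2$ and $R>0$. The largest fraction attainable with redundancy $R$ is exactly $1-F(R)$ in each of the following settings:*

*(a) $L$-bottleneck networks, with general, source-routed or committed policies;*

*(b) $L$-hop networks, with source-routed or committed policies.*

*Proof.* Theorem 1 shows that this fraction is attainable. For the converse, let $\lambda=-F'(R)/L$, which lies in $(0,1)$. Convexity gives $M(\lambda)=F(R)+L\lambda R$. Apply Lemmas 3 and 4, and condition on the random choices of the policy.

For a packet $m$ of request $p$, let $a^m\in K_p$ be the route that the policy chooses. If it chooses none, let $a^m$ be the first route of the menu. In both cases $a^m$ is determined by $\omega_{<t_p}$. Let $I_m$ indicate that $m$ is delivered. This indicator may depend on all of $\omega$, but we always have
$$
I_m\le1-\min(1,Y(a^m))+I_mY(a^m).
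$$
The capacity constraints give
$$
\sum_mI_mY(a^m)\le LRQC\sum_rY(r).\tag{8}
$$
Take expectations and use properties 2, 3 and 4 of Lemma 3, with $\tau=1$:
$$
\frac{\mathbb E\sum_mI_m}{QP}\le1-M(\lambda)+2\varepsilon+LR(\lambda+\varepsilon)=1-F(R)+(2+LR)\varepsilon.
$$
This bound survives averaging over the random choices of the policy. It therefore holds for the expected number of deliveries on at least one arrival sequence. On that sequence $\Gamma_{opt}\ge(1-\varepsilon)QP$. Since $\varepsilon$ is arbitrary and $C$ can be arbitrarily large, no larger fraction is attainable. ∎

Solving $F(R)=1/\theta$ gives the capacity requirement.

**Corollary 1.** *Let $\theta_L=B(s_L)/L$. In the settings of Theorem 2, the least redundancy that attains the fraction $1-1/\theta$ is*
$$
R_\theta=\begin{cases}\kappa_L(1-1/\theta),&1<\theta\le\theta_L,\\ \ln(1+L(\theta-1)),&\theta\ge\theta_L.\end{cases}
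$$

As $L\to\infty$, equation (2) gives $e^{s_L}=(1+o(1))Ls_L$. Hence $s_L=\ln L+\ln\ln L+o(1)$, $\kappa_L=s_L+1+o(1)$ and $\theta_L\sim\ln L$. Some values follow.

| $L$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $s_L$ | 0 | 1.04 | 2.05 | 3.19 | 6.27 |
| $\kappa_L$ | 2 | 2.75 | 3.56 | 4.56 | 7.46 |
| $\theta_L$ | 1 | 1.61 | 2.35 | 3.33 | 6.28 |

Three consequences are worth noting. First, the threshold is low. For $L=10$, every reliability target above 70% lies in the logarithmic regime, and the factor 6.90 for 99% reliability cannot be reduced. Second, without redundancy the optimal competitive ratio for $L=10$ is 4.56, against the guarantees 6.82 and 6.61 of the two centralized policies in [1]. Third, the offline schedule in setting (a) delivers every packet, so a promise that the traffic is feasible does not lower the requirement there.

## VI. Capacity Requirement with Weighted Packets

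### A. Committed Policies

**Theorem 3.** *Let $L\ge2$, $R>0$ and $\theta>1$, and let weights lie in a known interval $[1,W]$. In both $L$-bottleneck and $L$-hop networks, committed policies attain the fraction $q=1-1/\theta$ with redundancy $R$ if and only if there are $x_1,x_2\ge0$ with*
$$
(1-q)x_1+qx_2\le R,\qquad F(x_1)+(\theta-1)WF(x_2)\le1.\tag{9}
$$

*Proof. Necessity.* Let $0<\lambda<W$. Apply Lemma 3 with $\lambda/W$ in place of $\lambda$, and then Lemma 4(b). Put $S_p=Wy_p$. Give the packets of request $p$ the weight
$$
1-\min(1,S_p)+\min(W,S_p),
$$
which lies in $[1,W]$. Let $M_1$ and $M_W$ be the averages over $p$ of $\min(1,S_p)$ and $\min(W,S_p)$. Then
$$
\Gamma_{opt}/(QP)\ge1-M_1+M_W-W\varepsilon.
$$

For a committed policy, $I_m$ is also determined by $\omega_{<t_p}$. Property 3 of Lemma 3 then gives $\mathbb E[I_mS_p]=W\,\mathbb E[I_mY(a^m)]$. Each weight is at most $1-\min(1,S_p)+S_p$. By (8), the expected delivered weight divided by $QP$ is therefore at most $1-M_1+L\lambda R+O(\varepsilon)$.

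If $q$ is attainable, it follows that $(1-q)M_1+qM_W-L\lambda R\le1-q+O(\varepsilon)$. Apply property 4 with $\tau=1/W$ and with $\tau=1$, and let $\varepsilon\to0$. We obtain
$$
(1-q)M(\lambda)+qWM(\lambda/W)-L\lambda R\le1-q.\tag{10}
$$
Since $Z\ge2$, both values of $M$ equal 1 once $\lambda\ge W/2$, and from there the left side decreases. Also $M(0)=0$. So (10) holds for all $\lambda\ge0$.

By (3), the left side of (10) is the Lagrangian dual function, at multiplier $L\lambda$, of the convex program
$$
\min\{(1-q)F(x_1)+qWF(x_2):\ x_1,x_2\ge0,\ (1-q)x_1+qx_2\le R\}.
$$
The feasible set is compact and has an interior point. By strong duality the minimum is at most $1-q$, which is (9).

*Sufficiency.* For $x>0$, put $s=\max(x,s_L)$. Let $w_x(y)$ be $x/s$ times the length of $[0,y]\cap[1/B(s),\,e^s/B(s)]$, and let $w_0=0$. Then $\int_0^\infty w_x'(y)\,dy/y=x$. For any $L$ or fewer numbers $y_i\ge0$ with sum $S$,
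$$
F(x)+\sum_iw_x(y_i)\ge\min(1,S).\tag{11}
$$
To check this, first let $x\ge s_L$, so that $F(x)=L/B(x)$. If some $y_i\ge e^x/B(x)$, the left side is at least 1. Otherwise $w_x(y_i)\ge y_i-1/B(x)$ for all $i$, and the left side is at least $S$. For $x<s_L$, the left side is a convex combination of 1 and its value at $s_L$.

Let $\rho=1/q$ and $w(y)=(\rho-1)w_{x_1}(y)+Ww_{x_2}(y/W)$. Since $\rho-1=1/(\theta-1)$, conditions (9) and (11) give
$$
\sum_iw(y_i)\ge(\rho-1)(\min(1,S)-1)+\min(W,S).\tag{12}
$$
In particular, $w(W)\ge W$. Define $u(y)=q\int_0^yw'(z)\,dz/z$, so that $u(W)=(1-q)x_1+qx_2\le R$.

For a bottleneck $l$, let $y[n]$ be the least $y\ge0$ with $u(y)\ge\min(n/C_l,u(W))$, and put $\beta[n]=w(y[n])$. Then $\beta[0]=0$, and $\beta[n]\ge W$ when $n\ge RC_l$. Since $w'(z)=\rho z\,u'(z)$,
$$
C_l(\beta[n+1]-\beta[n])\le\rho\,y[n+1]\le\rho W.\tag{13}
$$

The policy charges $\beta[n+1]$ for a pair $(l,t)$ that holds $n$ packets. It accepts packet $m$ on a cheapest schedule if the cost $c$ is below $v_m$. This respects the capacities. Set $\alpha_m=\max(0,v_m-c)$, and maintain $\beta_{lt}=\beta[n]$. By (13) and $v_m\ge1$, this solution becomes feasible for **Dual** after division by $1-L\rho W/C_{\min}$.

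When $m$ is accepted, let $S$ be the sum of the values $y[n+1]$ along its schedule. By (13), $D$ rises by at most $v_m-c+\rho S$. We apply (12), whose left side is $c$. As $c<W$, we have $S<W$.

- If $S\ge1$, then $c\ge S$, so $\rho S-c\le(\rho-1)c\le(\rho-1)v_m$.
- If $S<1$, then $\rho S-c\le\rho-1\le(\rho-1)v_m$.

Thus $D$ rises by at most $\rho v_m$. The delivered weight is at least $q(1-L\rho W/C_{\min})\Gamma_{opt}$. ∎

Since $F(x)\le Le^{-x}$, we may take $x_1=\ln(L\theta)$ and $x_2=\ln(L\theta W)$. So the redundancy $\ln L+\ln\theta+(1-1/\theta)\ln W$ suffices. Conversely, (9) forces $F(x_2)\le1/((\theta-1)W)$. For fixed $L$ and $\theta$, the requirement is therefore $(1-1/\theta)\ln W+O(1)$.

### B. Policies that Drop Packets

The dependence on $W$ disappears when accepted packets may be dropped. We adapt the prices of [13].

**Algorithm 2.** Let $b_l=\lfloor RC_l\rfloor$ and $d=\min_l(1+1/C_l)^{b_l}$, over all bottlenecks. Assume that $d>L$.

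1. Each pair $(l,t)$ lists the $b_l$ heaviest packets ever assigned to it. If their weights are $z_1\ge\dots\ge z_{b_l}$, padded with zeros, its price is
$$
\beta_{lt}=\frac{1}{(d-L)C_l}\sum_{j=1}^{b_l}z_j(1+1/C_l)^{j-1}.
$$
2. Assign packet $m$ to a cheapest valid schedule if its cost $c$ is below $v_m$. Set $\alpha_m=\max(0,v_m-c)$.
3. Drop a packet as soon as it is pushed out of some list. Leave its entries in the other lists.

**Theorem 4.** *For arbitrary positive weights and $R>\ln L$, Algorithm 2 attains the fraction $1-Le^{-R}$ in $L$-bottleneck networks.*

*Proof.* Only listed packets are transmitted, so capacities are respected. Prices never fall, so the dual solution is feasible. We have $\beta_{lt}\ge z_{b_l}(d-1)/(d-L)\ge z_{b_l}$. An assigned packet is therefore heavier than the last entry of each of its lists, and replaces that entry.

The coefficients in the price increase with $j$. So the new price is at most what we would get by putting $v_m$ in the first position and shifting the other entries. This gives
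$$
C_l\,\Delta\beta_{lt}\le\beta_{lt}+\frac{v_m-d\,z_{b_l}}{d-L}.
$$
Let $\sigma_m$ be the total weight of the entries that $m$ pushes out. Summing along the schedule,
$$
\Delta D\le v_m+\frac{Lv_m-d\sigma_m}{d-L}=\frac{d}{d-L}(v_m-\sigma_m).
$$
The delivered weight is at least the sum of $v_m-\sigma_m$ over assigned packets, and hence at least $(1-L/d)\Gamma_{opt}$. Finally, $d\to e^R$ as $C_{\min}\to\infty$. ∎

Thus $R=\ln L+\ln\theta$ suffices for all weights. For $\theta\ge\theta_L$, this exceeds the unweighted requirement of Corollary 1 by less than $1/(\theta-1)$.

## VII. Conclusion

We have determined the exact trade-off between redundancy and on-time delivery at large capacities. It holds for all online policies when $L$ counts bottlenecks, and for policies that fix routes on arrival when $L$ counts hops. With equal weights, a deterministic policy that commits on arrival is optimal. With weights in $[1,W]$, we have found the exact requirement under commitment and shown that dropping packets removes its dependence on $W$.

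Three cases are not settled here. The first is general policies when $L$ counts all hops, since our construction for such policies uses long uncongested chains. The second is small capacities. The third is the remaining gap for weighted packets that may be dropped, which is below $1/(\theta-1)$ when $\theta\ge\theta_L$.

## References

[1] H. Deng and I.-H. Hou, "On the capacity requirement for arbitrary end-to-end deadline and reliability guarantees in multi-hop networks," arXiv:1704.04857, 2017.

[2] Z. Mao, C. E. Koksal and N. B. Shroff, "Optimal online scheduling with arbitrary hard deadlines in multihop communication networks," *IEEE/ACM Trans. Netw.*, 2016.

[3] H. Deng, T. Zhao and I.-H. Hou, "Online routing and scheduling with capacity redundancy for timely delivery guarantees in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[4] Y. Gu, B. Liu and X. Shen, "Asymptotically optimal online scheduling with arbitrary hard deadlines in multi-hop communication networks," *IEEE/ACM Trans. Netw.*, 2021.

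[5] C. Tsanikidis and J. Ghaderi, "Online scheduling and routing with end-to-end deadline constraints in multihop wireless networks," *Proc. ACM MobiHoc*, 2022.

[6] C. Tsanikidis and J. Ghaderi, "Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints," arXiv:2310.19077, 2023.

[7] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *Proc. IEEE FOCS*, 1993.

[8] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, vol. 34, 2009.

[9] B. Kalyanasundaram and K. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theoret. Comput. Sci.*, vol. 233, 2000.

[10] S. Borst, D. Kashaev and Z. K. Koh, "Online matching on 3-uniform hypergraphs," arXiv:2402.13227, 2024.

[11] T. Tröbst and R. Udwani, "Almost tight bounds for online hypergraph matching," arXiv:2402.08775, 2024.

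[12] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Oper. Res.*, 2020.

[13] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál, "Online ad assignment with free disposal," *Proc. WINE*, 2009.

[14] A. Goel, M. Kapralov and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," *Proc. ACM-SIAM SODA*, 2012.

[15] S. Assadi, M. Jiang and M. Xiang, "Semi-streaming matching in a single pass II: Greedy is optimal," preprint, 2026. Cited from memory; no proof here depends on it.

[16] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, pp. 1344–1360, 2011.

[17] V. Vovk and R. Wang, "Combining p-values via averaging," *Biometrika*, 2020; arXiv:1212.4966.
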